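# Exact Exponents for Motif Sampling on Scale-Free Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The motif concentrations of a network that can only be crawled are often estimated by a walk on its connected induced $k$-node subgraphs that exchanges one node per step. The methods SRW and PSRW of Wang et al. are of this kind. We determine how far they can be improved on sparse Norros–Reittu random networks with degree exponent $2+\varepsilon$, $0<\varepsilon<1$, and maximum degree of order $D$. Our bounds are for fixed $k\ge3$, hold with high probability, and ignore polylogarithmic factors.

PSRW mixes in $D^{\alpha}$ steps, where $\alpha=1-\varepsilon+\varepsilon^2$ for $k=3$ and $\alpha=1$ for $k\ge4$. Every such walk with a uniform stationary distribution, reversible or not, needs $D^{\min\{\alpha,(k-1)\varepsilon^2\}}$ steps. A heat-bath walk making at most one query per step attains this bound. For degree exponent $2.1$ and $k=3$, it improves $D^{0.91}$ to $D^{0.02}$. For arbitrary crawlers started at a random node, $D^{\varepsilon^2}$ queries are necessary and sufficient to estimate concentrations under worst-case edge labels to a small constant additive error.

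## 1. Introduction

The relative frequencies of small connected patterns, called motif concentrations, are a standard summary of social and biological networks. An online social network usually reveals only the neighbor lists of nodes already discovered, and each request is costly. Concentrations must therefore be estimated from a short crawl.

Wang et al. [1] do this by walking on a graph $G^{(k)}$ whose nodes are the connected induced subgraphs (CISes) with $k$ nodes. Their subgraph random walk (SRW) moves on $G^{(k)}$. Their pairwise subgraph random walk (PSRW) moves on $G^{(k-1)}$ and merges consecutive states. They prove that both estimators are asymptotically unbiased and observe that PSRW is more accurate. They leave the reason open, and conjecture that the walk on $G^{(k-1)}$ converges faster.

The strongest later analysis, by Bressan [2], gives a worst-case mixing bound that is attained on specially built graphs. It concerns one particular walk, so it does not show whether another walk would be much faster. It also drops a feature of the definition in [1], where two CISes are adjacent even if their common part is *disconnected*.

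We show that this feature is decisive on scale-free random networks with degree exponent between two and three. Almost every CIS there is a star around one of a few hubs. PSRW leaves a hub only through a rare non-star CIS. But large hubs share many neighbors, so a star can often keep its leaves and exchange its center. This move is an edge of $G^{(k)}$, though SRW rarely selects it. Our results are the following.

- We prove a lower bound for every one-node exchange process with nearly uniform samples. The process may be non-reversible, depend on its history, and know the whole network.
- We show that a heat-bath subgraph random walk (HSRW) attains this bound up to polylogarithmic factors. As the degree exponent approaches two, its advantage over PSRW approaches a factor linear in the network size.
- We find the mixing exponents of SRW and PSRW. In this model the conjectured advantage of PSRW is polynomial for $k=3$ and at most polylogarithmic for $k\ge4$.
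- We find the query exponent of the best crawler of any kind for labeled concentrations in this model.

Section 2 gives the definitions. Section 3 describes HSRW and compares it with other walks on arbitrary networks. Section 4 gives the mixing bounds, and Section 5 applies them to estimation. Related work and conclusions follow, and all proofs are in the Appendix.

## 2. Problem Formulation

Fix $k\ge3$. Let $G$ be a connected graph with more than $k$ nodes, whose edges may carry labels such as signs or directions. We identify a CIS with its node set. Let $C^{(k)}$ be the set of $k$-node CISes and $N_k=|C^{(k)}|$. The *concentration* of a labeled isomorphism class is the fraction of $C^{(k)}$ in that class. A *query* to a node returns the identifiers of its neighbors and the labels of its edges.

**Network model.** Fix $0<\varepsilon<1$ and $\lambda>0$. Give node $v\in\{1,\dots,n\}$ the weight $w_v=(n/v)^{1/(1+\varepsilon)}$, and join each pair independently with probability
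$$p_{uv}=1-\exp(-\lambda w_uw_v/n).$$
This is the Norros–Reittu model [8] with degree exponent $\gamma=2+\varepsilon$ and bounded average degree. The *scale-free network* is the component of node 1, which is the largest component with probability $1-o(1)$ (w.h.p.). Its maximum degree has order
$$D=w_1=n^{1/(1+\varepsilon)}.$$
Implicit constants depend only on $k,\varepsilon,\lambda$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\ln n$.

**Convergence.** The mixing time $t_{\rm mix}$ is the worst-start time to reach total variation distance $1/4$. It refers to the lazy version of a chain, which costs no extra queries. The relaxation time $\tau$ of a reversible chain is the reciprocal of one minus its second largest eigenvalue. We use three standard facts [9] about an irreducible chain with stationary law $\pi$.

- **(M1)** If it is reversible, $t_{\rm mix}=O(\tau\ln(4/\min\pi))$.
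- **(M2)** For every nonempty proper set $A$ of states, $t_{\rm mix}\ge\min\{\pi(A),1-\pi(A)\}/\big(4\Pr_\pi[X_1\in A,X_2\notin A]\big)$.
- **(M3)** If it is reversible and stationary, the average of $f$ over $B$ steps has variance at most $2\tau\operatorname{Var}_\pi(f)/B$.

## 3. Subgraph Sampling Methods

We first define a class of samplers containing those of [1], and then introduce HSRW. Table I lists the notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\Gamma(v)$, $d(v)$ | neighbor set and degree of node $v$ |
| $U(s)$ | $k$-node CISes containing the $(k-1)$-node set $s$, which may be disconnected |
| $I(x)$ | number of connected $(k-1)$-subsets of $x\in C^{(k)}$, so $2\le I(x)\le k$ |
| $\tau_P$, $\tau_H$ | relaxation times of PSRW and HSRW |
| $K$, $L$ | $D^{\varepsilon^2}$ and $\ln n$ |

### 3.1 Swap samplers

Two CISes are adjacent in $G^{(k)}$ if they share exactly $k-1$ nodes. This graph is connected [1]. A move from $x$ to $y$ is *cohesive* if $x\cap y$ is connected.

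A *swap sampler with skew $\kappa$* is any random sequence $X_1,X_2,\dots$ in $C^{(k)}$ such that
$$|X_t\cap X_{t+1}|\ge k-1\quad\text{and}\quad\Pr[X_t=x]\le\kappa/N_k\qquad\text{for all }t,x.$$
It is cohesive if all its moves are. Every stationary chain on $G^{(k)}$ with uniform target, including the Metropolis–Hastings walk, has skew 1.

SRW is the simple random walk on $G^{(k)}$. PSRW runs the simple random walk $s_1,s_2,\dots$ on $G^{(k-1)}$ and outputs $X_t=s_t\cup s_{t+1}$. Its mixing and relaxation times are those of this underlying walk. A CIS $x$ arises from exactly $\binom{I(x)}2$ edges of $G^{(k-1)}$, so stationary PSRW is a cohesive swap sampler with skew $\binom k2$.

### 3.2 Heat-bath subgraph random walk (HSRW)

From the current CIS $x$, HSRW proceeds as follows.

1. Delete a uniformly random node of $x$, even if it is a cut node. Call the remaining set $s$.
2. Choose uniformly a node $u\notin s$ that is adjacent to every component of $s$.
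3. Query $u$ if it is new, and move to $s\cup\{u\}$.

Step 2 uses only the known neighbor lists of $s$, and the deleted node is always a candidate. The next state is uniform in $U(s)$. The transition matrix is therefore symmetric, and the stationary law is uniform. Concentrations are estimated by unweighted sample frequencies.

**Theorem 3.1.** *Let $G$ be any connected graph with more than $k$ nodes. Let $Q$ be any irreducible reversible chain on $G^{(k)}$, with holding allowed, whose stationary law is uniform. Then:*

*(a) $\tau_H\le2k\,\tau(Q)$;*

*(b) if $Q$ is cohesive, $\tau_P\le1+\binom k2\tau(Q)$;*

*(c) $\tau_H\le k+k^2\tau_P$.*

**Remark.** For fixed $k$, a reversible uniform chain can beat the relaxation time of PSRW by more than a constant only through non-cohesive moves. Whenever such a gain exists, HSRW obtains it up to a constant.

## 4. Evaluation on Scale-Free Networks

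Define
$$\alpha_3=1-\varepsilon+\varepsilon^2,\qquad\alpha_k=1\ \ (k\ge4),\qquad\beta_k=\min\{\alpha_k,\,(k-1)\varepsilon^2\}.$$

### 4.1 A lower bound for all swap samplers

Let $A$ be the set of $k$-node CISes containing node 1.

**Theorem 4.1.** *W.h.p. the scale-free network has the following properties. Both $A$ and its complement contain $\Omega(N_k)$ CISes. For every swap sampler with skew $\kappa$ and every $B$,*
$$\Pr[X_1,\dots,X_B\text{ meets both }A\text{ and its complement}]=\tilde O(\kappa BD^{-\beta_k}).$$
*Consequently, every Markov chain on $G^{(k)}$ with uniform stationary law has mixing time $\tilde\Omega(D^{\beta_k})$. For cohesive samplers and chains, both bounds hold with $\alpha_k$ in place of $\beta_k$.*

**Remark.** The sampler may be chosen after seeing the network. Stationary SRW has skew $O(1)$ here, by Lemma A.3(i). For a sampler that oversamples some CISes by a polynomial factor, the bound weakens by that factor.

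### 4.2 Mixing times of SRW, PSRW and HSRW

**Theorem 4.2.** *W.h.p. the mixing times on the scale-free network are*
$$\text{SRW: }\tilde\Theta(D),\qquad\text{PSRW: }\tilde\Theta(D^{\alpha_k}),\qquad\text{HSRW: }\tilde\Theta(D^{\beta_k}).$$

**Remark.** Some chain on $G^{(k)}$ with uniform stationary law mixes polynomially faster than PSRW if and only if
$$\gamma<\frac{3+\sqrt5}2\quad(k=3),\qquad\qquad\gamma<2+\frac1{\sqrt{k-1}}\quad(k\ge4).$$
Table II gives sample values. Its last column is the query exponent of Theorem 5.2.

**Table II. Exponents of $D$**

| $\gamma$ | SRW; PSRW with $k\ge4$ | PSRW, $k=3$ | HSRW, $k=3$ | HSRW, $k=4$ | Best crawler |
|---|---|---|---|---|---|
| 2.1 | 1 | 0.91 | 0.02 | 0.03 | 0.01 |
| 2.3 | 1 | 0.79 | 0.18 | 0.27 | 0.09 |
| 2.5 | 1 | 0.75 | 0.50 | 0.75 | 0.25 |
| 2.8 | 1 | 0.84 | 0.84 | 1 | 0.64 |

## 5. Applications

We now measure cost by the number of distinct nodes queried, as in [1]. We use two signings of the network. In the *positive signing*, all edges are positive. In the *hub signing*, exactly the edges at node 1 are negative.

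**Theorem 5.1.** *There is a constant $c>0$ such that w.h.p. the scale-free network satisfies the following.*

*(a) For every labeling and initial CIS, HSRW with $\tilde O(D^{\beta_k})$ queries estimates all concentrations within $o(1)$, with probability $1-o(1)$.*

*(b) Fix $0<\delta<\alpha_k$. Under the hub signing, run stationary PSRW until it has queried $\lceil D^{\alpha_k-\delta}\rceil$ distinct nodes. With probability at least $c$, it reports zero for a class whose concentration is at least $c$.*

Next we drop all restrictions on the method. Nodes have independent uniform identifiers in $[0,1]$. A *crawler* knows $n,\varepsilon,\lambda$, receives a seed, and may query any identifier it has seen. The seed is a uniformly random node, and probabilities are conditioned on its lying in the component of node 1.

**Theorem 5.2.** *There is a constant $c>0$ such that the following hold on the scale-free network.*

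*(a) For every crawler making $o(D^{\varepsilon^2})$ queries, under one of the two signings its estimate of the all-negative star concentration has error at least $c$ with probability at least $1/2-o(1)$.*

*(b) Some crawler making $\tilde O(D^{\varepsilon^2})$ queries estimates all concentrations within $o(1)$ with probability $1-o(1)$, for every labeling.*

**Remark.** In terms of $n$, the query complexity is $\tilde\Theta\big(n^{(\gamma-2)^2/(\gamma-1)}\big)$. The crawler in (b) is tailored to the model, whereas HSRW is consistent on every connected network.

**Remark.** For relative error, the lower bound does not need labels. The proof of (a) shows that w.h.p. the crawler never sees node 1. It then cannot notice if $\lceil D\rceil$ pendant nodes are attached there. This change preserves the number of $k$-cliques, which is positive by (P3) below, and multiplies $N_k$ by $1+\Omega(1)$.

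## 6. Related Work

Bressan et al. [3] and Agostini et al. [4] proved worst-case bounds for subgraph walks. Bressan [2] improved the upper bound for the simple cohesive walk to $t_{\rm mix}(G)\,k^{O(k)}\rho^{k-1}\log n$, where $\rho$ is the ratio of maximum to minimum degree, and built nearly matching examples. Matsuno and Gionis [5] gave worst-case upper bounds for PSRW and the Metropolis–Hastings walk under the adjacency of [1]. The faster samplers of [2, 5] need preprocessing or uniform edge samples, which a crawler lacks. Our bounds concern a standard random model and optimize over all uniform walks on $G^{(k)}$.

Chen et al. [6] form CISes from consecutive states of a walk on $G^{(j)}$ with $j<k$. Theorem 4.2 gives the mixing time for each $j\ge2$. For $j=1$, a stationary walk needs $\tilde\Omega(n/D)=\tilde\Omega(D^\varepsilon)$ steps to visit node 1. Thus HSRW is polynomially faster than all these walks when $\varepsilon<1/(k-1)$.

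Heat-bath updates and their comparison with other single-site chains are standard, and Theorem 3.1(a) adapts that comparison. The closest relative of HSRW that we know is the Glauber chain of Lyu et al. [7], which resamples one node in a homomorphic image of a fixed template. Fastest mixing chains were studied by Boyd et al. [10], and Roch [11] bounded them through vertex bottlenecks. Our upper bounds use a vertex-load form of Sinclair's flow method [12].

The degree scale $D^\varepsilon$, through which our flows pass, appears in the subgraph counts of van der Hofstad et al. [13]. Our crawler combines degree-greedy search [14] with detecting hubs by their repeated appearance in neighbor lists [15]. The matching lower bound uses the branching-process coupling of Norros and Reittu [8]. Basu et al. [16] proved an $n^{\Omega(1)}$ lower bound for finding paths in Chung–Lu graphs with the same type of query.

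## 7. Conclusions

On scale-free random networks with $2<\gamma<3$, we have determined the exponents of SRW, PSRW, the best uniform walk on $G^{(k)}$, and the best crawler. No cohesive uniform walk has a smaller mixing exponent than PSRW. Below an explicit threshold in $\gamma$, exchanging cut nodes gives a polynomial improvement, and HSRW attains the best exponent among uniform walks. The results are asymptotic for fixed $k$. We have not optimized logarithmic factors or tested HSRW on measured networks.

## Appendix

Recall that $n=D^{1+\varepsilon}$, $K=D^{\varepsilon^2}$, $L=\ln n$, and $p_{uv}=\Theta(\min\{1,w_uw_v/n\})$.

**Lemma A.1.** *For $t\ge1$,*
$$\sum_{w_v\ge t}w_v=O(nt^{-\varepsilon}),\qquad\sum_{w_v\le t}w_v^2=O(nt^{1-\varepsilon}).\tag{1}$$
*The sum $\sum_vw_v^q$ is $O(D^q)$ for fixed $q>1+\varepsilon$, and $O(D^qL)$ for $q=1+\varepsilon$. Moreover,*
$$\sum_vp_{uv}=\Theta(w_u),\qquad\sum_vp_{uv}w_v=O(n^{1-\varepsilon}w_u^\varepsilon),\qquad\sum_vp_{1v}p_{uv}=O(w_u/K).\tag{2}$$

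*Proof.* The weight sums follow by summing powers of $w_v=Dv^{-1/(1+\varepsilon)}$. The first part of (2) follows from $w_v\ge1$ and $\sum_vw_v=O(n)$. For the second, split the sum at $w_v=n/w_u$ and apply (1). For $u=1$ this bound is $O(n/K)$. The third part then follows from $p_{uv}\le\lambda w_uw_v/n$. ∎

Let $V_j=\{v:2^j\le w_v<2^{j+1}\}$. Then $|V_j|=\Theta(n2^{-j(1+\varepsilon)})$ whenever $2^j=o(D)$. Let $g,h$ be the least integers with
$$2^{g(1-\varepsilon)}\ge L^2,\qquad2^h\ge D^\varepsilon L^2.$$
A node is *light* if $w_v<2^g$ and *heavy* otherwise. It is a *core* node if $w_v\ge2^h$. The *shell* is $S=V_h$.

**Lemma A.2.** *There are constants $c_1,c_2>0$ such that, for each fixed integer $r\ge1$, w.h.p. the following hold.*

- **(P1)** *Every node has $d(v)\le c_2\max\{w_v,2^g\}$. Every heavy node has $d(v)\ge c_1w_v$.*
- **(P2)** *For $g\le j<h$, each node of $V_j$ has $\Theta(2^{j(1-\varepsilon)-r\varepsilon})$ neighbors in $V_{j+r}$. Each node of $V_{j+r}$ has $O(2^{j(1-\varepsilon)+r})$ neighbors in $V_j$. The constants do not depend on $r$.*
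- **(P3)** *Distinct nodes with $w_uw_v\ge nL^{3/2}$ are adjacent. In particular, node 1 is adjacent to every other core node.*
- **(P4)** *Each core node $v$ has $\tilde\Omega(w_v/K)$ neighbors in $S$.*
- **(P5)** *Distinct nodes $\ell,\ell'$ of weight at most $L2^h$ satisfy $\sum_{v\in\Gamma(\ell)}w_v=\tilde O(D)$ and $|\Gamma(\ell)\cap\Gamma(\ell')|=\tilde O(1)$.*
- **(P6)** *The light nodes can be partitioned into connected pieces of size $\tilde O(1)$. Each piece has a heavy neighbor or is a whole component.*
- **(P7)** *Breadth-first search from any node in the component of node 1, with ties broken by identifiers, queries a heavy node within $\tilde O(1)$ queries.*

*Proof.* (P3) is a union bound. Properties (P1), (P2), (P4) and (P5) follow from Chernoff bounds, each failing with probability $e^{-\Omega(L^2)}$, once their means are known.

For (P1), the means are given by (2). For (P2), the edge probabilities are $\Theta(2^{2j+r}/n)$ because $2^{2h+r}=o(n)$. Multiplying by the layer sizes gives the stated orders, which are $\Omega(L^2)$.

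For (P4), $|S|=\tilde\Theta(D/K)$ and $p_{v\ell}=\Omega(w_v/D)$ for $\ell\in S$. The mean is therefore $\tilde\Omega(w_v/K)$, which is polynomially large.

For (P5), both $\sum_{v\in\Gamma(\ell)}w_v/D$ and $|\Gamma(\ell)\cap\Gamma(\ell')|$ are sums of independent variables in $[0,1]$. Since $p_{\ell v},p_{\ell'v}=\tilde O(w_v/D)$, their means are $\tilde O(\sum_vw_v^2/D^2)=\tilde O(1)$.

For (P6) and (P7), first expose only the edges between light nodes. W.h.p. this graph has maximum degree at most $\Delta=c_22^g$. Put $m=2^g\lceil L^2\rceil$. A set of at least $m$ light nodes chosen at this point has no heavy neighbor with probability at most
$$\exp(-\lambda m2^g|V_g|/n)=e^{-\Omega(L^2)}.\tag{3}$$

Light components with fewer than $m$ nodes are pieces. In each other light component, root a spanning tree and repeatedly cut off a minimal descendant subtree with at least $m$ nodes. Merge the final remainder with the last piece. These pieces have between $m$ and $(\Delta+1)m$ nodes, so (3) gives (P6).

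Apply (3) also to the first $m$ nodes of the breadth-first search in the light graph from each start. Smaller light components in the component of node 1 have a heavy neighbor automatically. So the actual search sees a heavy node within $m$ queries, and queries it within $m\Delta$ more. ∎

By (P2) and (P3), all heavy nodes are connected to node 1. By (P6), every other component has size $\tilde O(1)$. From now on, $G$ is the component of node 1, except in Section A.1.

Let $a_j$ count the $j$-node CISes that avoid node 1 but are adjacent to it. Let $\partial A$ be the set of CISes in $A$ that have a neighbor outside $A$ in $G^{(k)}$.

**Lemma A.3.** *W.h.p. the following hold for $j\le k+1$.*

*(i) At most $O(\max\{w_v,2^g\}^{j-1})$ of the $j$-node CISes have $v$ as their node of largest weight. Also $N_2=\tilde O(n)$, and $N_j=\Theta(D^{j-1})$ for $j\ge3$.*

*(ii) For each $u$, only $\tilde O(D^{k-2+\varepsilon})$ of the $k$-node CISes $x\ni u$ have an edge within $x\setminus\{u\}$. There are $\Omega(N_k)$ induced stars centered at node 1, and $\Omega(N_k)$ centered at node 2 that avoid node 1.*

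*(iii) $a_1=O(D)$, and $a_j=\tilde O(D^{j-\alpha_{j+1}})$ for $j\ge2$.*

*(iv) $|\partial A|=\tilde O(D^{k-1-\beta_k})$.*

*Proof.* (i) Grow the CIS from $v$, adding one adjacent node at a time. By (P1), each addition has $O(\max\{w_v,2^g\})$ choices. Sum over $v$ using Lemma A.1. Light nodes contribute $\tilde O(n)=o(D^2)$. For the lower bound, $N_j\ge\binom{d(1)}{j-1}$.

(ii) Every component of $x\setminus\{u\}$ is adjacent to $u$. A singleton component has $O(D)$ choices. A component of size $j\ge2$ has at most $N_j=\tilde O(D^{j-1+\varepsilon})$ choices. Multiplying gives the first claim. The second follows because $d(1),d(2)=\Theta(D)$.

(iii) Only $j=2$ is not covered by (P1) and (i). By (2),
$$\mathbb E\,a_2=O\Big(\sum_vp_{1v}w_v\Big)=O(n/K)=O(D^{2-\alpha_3}).$$
Here and below, Markov's inequality turns an expectation bound into a w.h.p. bound at the cost of a factor $L$.

(iv) If $x\in\partial A$, some $u\notin x$ is adjacent to every component of $x\setminus\{1\}$. So is node 1. There are three cases.

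*All components are singletons.* By (2), the expected number of such $x$ is at most
$$\sum_{u\ne1}\Big(\sum_vp_{1v}p_{uv}\Big)^{k-1}=O\Big(K^{-(k-1)}\sum_uw_u^{k-1}\Big)=O\big(D^{k-1-(k-1)\varepsilon^2}\big).$$

*One component has size two and all others are singletons.* For $k=3$, use the bound on $a_2$. For $k\ge4$, count a two-edge path starting at $u$ together with $k-3$ further common neighbors of $1$ and $u$. The required edges are distinct, so the expectation is
$$O\Big(\sum_un^{1-\varepsilon}w_u^\varepsilon(w_u/K)^{k-3}\Big)=\tilde O(D^{k-1-\theta}),\qquad\theta=1-\varepsilon+(k-2)\varepsilon^2.$$
If $\varepsilon\ge1/2$, then $\theta\ge1$. If $\varepsilon<1/2$, then $1-\varepsilon>\varepsilon^2$, so $\theta>(k-1)\varepsilon^2$. In both cases $\theta\ge\beta_k$.

*Some component has size at least three, or two have size two.* Multiply the bounds in (iii). Since $\alpha_3\ge3/4$, the count is $\tilde O(D^{k-2})$. This suffices because $\beta_k\le1$. ∎

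A *routing* assigns to each $x\in C^{(k)}$ a random walk in $G^{(k)}$ starting at $x$, called its route, whose endpoint has a law independent of $x$. The *load* of a CIS is the expected number of visits to it, summed over all routes.

**Lemma A.4.** *W.h.p. there is a cohesive routing with all loads $\tilde O(D^{\alpha_k})$, and a routing with all loads $\tilde O(K^{k-1})$. In both, every route has length $\tilde O(1)$.*

*Proof.* In this proof, a *star at $v$* consists of a center $v$ and any $k-1$ of its neighbors, called leaves. The leaves may be adjacent to each other.

A route passes through a sequence of heavy centers, all chosen before any leaves are drawn. A *fresh leaf* is drawn uniformly from a specified pool, excluding the nodes of the current CIS and the next center. Every pool has size tending to infinity. So, given the centers and the past, a fresh leaf takes any specified value with probability at most $2/|\text{pool}|$. The nodes of a given CIS can be assigned roles in $O(1)$ ways, and we bound the load for each assignment.

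A *hop* takes a star at $v$ to a star at an adjacent center $u$. First exchange one leaf for $u$. Then exchange the other $k-2$ leaves, one at a time, for fresh leaves from $\Gamma(u)$. Finally exchange $v$ for one more such leaf. All these moves are cohesive.

Each intermediate CIS consists of $v$, $u$ and $k-2$ fresh leaves. Suppose that in expectation $F(v,u)$ routes use this hop and $F(u)$ routes arrive at $u$. By (P1), the resulting loads on an intermediate CIS and on a final star are respectively
$$O\Big(\frac{F(v,u)}{\min\{w_u,w_v\}^{k-2}}\Big)\qquad\text{and}\qquad O\Big(\frac{F(u)}{w_u^{k-1}}\Big).\tag{4}$$

**Stage 0: reach a heavy node.** If $x$ is entirely light, choose a piece $P$ from (P6) that meets $x$. Take a shortest path through $P$ from $x\cap P$ to a heavy node. Insert the new nodes of this path in order. With each insertion, delete a leaf of a spanning tree of the current CIS, other than the preceding path node.

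These moves are cohesive, and every CIS visited meets $P$. Only $\tilde O(1)$ entirely light CISes meet any one piece. Hence the load is $\tilde O(1)$, and each CIS begins Stage 1 for $\tilde O(1)$ routes.

**Stage 1: form a star.** Let $v$ be the node of largest weight in the current CIS. Exchange the other nodes for fresh leaves from $\Gamma(v)$, in reverse breadth-first order from $v$. These moves are cohesive.

Consider a given CIS after $i$ exchanges. Its $k-i$ surviving nodes extend to $O(w_v^i)$ possible initial CISes, since all nodes of an initial CIS have degree $O(w_v)$. Its fresh leaves have probability $O(w_v^{-i})$. The load is therefore $\tilde O(1)$.

**Stage 2: climb to the core.** While the center lies in $V_j$ with $j<h$, hop to a uniformly random neighbor in $V_{j+r}$.

Let $F_j$ be the maximum, over $v\in V_j$, of the expected number of routes that use $v$ as a center in Stages 1–2. Lemma A.3(i) and (P2) give
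$$F_j\le M2^{j(k-1)}+C2^{r(1+\varepsilon)}F_{j-r}.$$
Here $M=\tilde O(1)$, the constant $C$ does not depend on $r$, and the second term is present only if $g\le j-r<h$.

Since $k-1>1+\varepsilon$, we can fix $r$ with $C2^{r(1+\varepsilon)}\le\frac12\,2^{r(k-1)}$. Induction then gives $F_j\le2M2^{j(k-1)}$. By (P2) and (4), the hops leaving $V_j$ create load
$$\tilde O\Big(\frac{2^{j(k-1)}}{2^{j(1-\varepsilon)}\,2^{j(k-2)}}\Big)=\tilde O(2^{j\varepsilon})=\tilde O(K).$$
At the end of this stage, each core node $v$ is the center of $\tilde O(w_v^{k-1})$ routes in expectation.

**Stage 3: reach node 1.** If the center is a core node $v\ne1$, use one of three options. All required edges to node 1 exist by (P3).

*Option 1.* Hop directly to node 1. By (4), the load is $\tilde O(D)$.

*Option 2, for $k=3$.* Hop to a uniform $\ell\in\Gamma(v)\cap S$, and then to node 1. By (P4), $F(v,\ell)=\tilde O(Kw_v)$. By (P5), $F(\ell,1)=\tilde O(KD)$. All centers involved have weight at least $D^\varepsilon$, so (4) gives load $\tilde O(KD^{1-\varepsilon})=\tilde O(D^{\alpha_3})$.

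*Option 3.* Exchange the leaves for fresh leaves from $\Gamma(v)\cap S$. Then exchange the center $v$ for node 1. Finally exchange the leaves for fresh leaves from $\Gamma(1)$.

Before the center exchange, each leaf takes a specified value with probability $\tilde O(K/w_v)$ by (P4). The load is thus $\tilde O(K^{k-1})$.

After the center exchange, consider a given CIS in which $j$ of the shell leaves remain. Its load is
$$\tilde O\Big(\sum_vw_v^{k-1}\Big(\frac K{w_v}\Big)^jD^{-(k-1-j)}\Big)=\tilde O\Big(K^j\sum_v\Big(\frac{w_v}D\Big)^{k-1-j}\Big),$$
where $v$ ranges over core nodes adjacent to all $j$ of these leaves. The last sum is always $\tilde O(1)$:

- For $j\ge2$, it has $\tilde O(1)$ terms by (P5), each at most one.
- For $j=1$, the exponent is at least one, so the weight bound in (P5) applies.
- For $j=0$, Lemma A.1 applies.

Hence Option 3 has load $\tilde O(K^{k-1})$.

**Stage 4: reach a common law.** Every route is now at a star at node 1 with fresh leaves from $\Gamma(1)$. In expectation, $O(N_k/D^{k-1})=O(1)$ routes are at each such star. Choose an independent uniform star at node 1, and move to it by exchanging the differing leaves in uniformly random order. If exactly one route began at each star, symmetry would give every star the same load, at most $k$. The actual load is therefore $O(1)$.

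For the cohesive routing, use Option 2 if $k=3$ and Option 1 otherwise, noting that $K\le D^{\alpha_k}$. For the other routing, use Option 3. Stages 0 and 2 have length $\tilde O(1)$, and the others have bounded length. ∎

### A.1 Proof of Theorem 3.1

Let $\phi$ be a function on $C^{(k)}$ and $\psi$ a function on $(k-1)$-node sets. Put
$$e(x)=\sum_{s\subset x,\ |s|=k-1}(\phi(x)-\psi(s))^2,$$
and let $e'(x)$ be the same sum over connected $s$ only. For a symmetric chain $Q$, write
$$\mathcal V(\phi)=\min_b\sum_x(\phi(x)-b)^2,\qquad\mathcal E_Q(\phi)=\sum_{\{x,y\}}Q(x,y)(\phi(x)-\phi(y))^2.$$
Using degrees and edges of $G^{(k-1)}$, write
$$\mathcal V_P(\psi)=\min_b\sum_s\deg(s)(\psi(s)-b)^2,\qquad\mathcal E_P(\psi)=\sum_{\{s,s'\}\text{ an edge}}(\psi(s)-\psi(s'))^2.$$
The relaxation times are the suprema of $\mathcal V/\mathcal E_Q$ and $\mathcal V_P/\mathcal E_P$.

For adjacent $x,y$ with $s=x\cap y$,
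$$(\phi(x)-\phi(y))^2\le2(\phi(x)-\psi(s))^2+2(\phi(y)-\psi(s))^2.\tag{5}$$

(a) Given $\phi$, let $\psi(s)$ be its mean over $U(s)$. The definition of HSRW gives
$$\sum_xe(x)=k\,\mathcal E_H(\phi).\tag{6}$$
The rows of $Q$ sum to one, so (5) gives $\mathcal E_Q(\phi)\le2\sum_xe(x)=2k\,\mathcal E_H(\phi)$.

(b) Given $\psi$, let $\phi(x)$ be its mean over the connected $(k-1)$-subsets of $x$. Each edge of $G^{(k-1)}$ is a pair of such subsets for exactly one $x$. Hence $\deg(s)=\sum_{x\in U(s)}(I(x)-1)$, and
$$\mathcal E_P(\psi)=\sum_xI(x)e'(x).\tag{7}$$
It follows that
$$\mathcal V_P(\psi)=\min_b\sum_x(I(x)-1)\big[e'(x)+I(x)(\phi(x)-b)^2\big]\le\mathcal E_P(\psi)+k(k-1)\mathcal V(\phi).\tag{8}$$

Among $I$ numbers summing to zero, each square is at most $(I-1)/I$ times the sum of the squares. For cohesive $Q$, (5) and (7) therefore give
$$\mathcal E_Q(\phi)\le\sum_x\frac{2(I(x)-1)}{I(x)}e'(x)\le\tfrac12\mathcal E_P(\psi).$$
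Substitute $\mathcal V(\phi)\le\tau(Q)\mathcal E_Q(\phi)$ in (8).

(c) Choose $\psi$ as in (a). A mean minimizes squared deviations, so $\mathcal E_P(\psi)\le k\sum_xe'(x)$. Since $I(x)\ge2$, for every $b$ we have
$$(\phi(x)-b)^2\le e'(x)+\sum_{s\subset x,\ s\in C^{(k-1)}}(\psi(s)-b)^2.$$
Sum over $x$ and use $|U(s)|\le\deg(s)$. This gives $\mathcal V(\phi)\le(1+k\tau_P)\sum_xe(x)$, and (6) completes the proof. ∎

### A.2 Proof of Theorem 4.1

The sizes of $A$ and its complement follow from Lemma A.3(ii). A sequence meeting both must visit $\partial A$. This has probability at most $B\kappa|\partial A|/N_k$, which is $\tilde O(\kappa BD^{-\beta_k})$ by Lemma A.3(iv).

A cohesive sequence meeting both must visit some $x\in A$ with $x\setminus\{1\}$ connected. There are $a_{k-1}=\tilde O(D^{k-1-\alpha_k})$ such CISes. The mixing bounds follow from (M2) with $\kappa=1$ and $B=2$. ∎

### A.3 Proof of Theorem 4.2

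*Upper bounds.* Take a routing with lengths at most $R$ and loads at most $\Lambda$. Let $b$ be the mean of $\phi$ under the common endpoint law. For the route $Z_0=x,Z_1,\dots$, Jensen's inequality, Cauchy–Schwarz and (5) give
$$(\phi(x)-b)^2\le R\,\mathbb E\sum_t(\phi(Z_{t+1})-\phi(Z_t))^2\le4R\,\mathbb E\sum_te(Z_t).$$
Summing over $x$ yields $\mathcal V(\phi)\le4R\Lambda\sum_ze(z)$. For a cohesive routing, $e'$ may replace $e$.

By (6), $\tau_H=O(R\Lambda)$ for every routing. By (7) and (8), $\tau_P=O(R\Lambda)$ for every cohesive routing. Lemma A.4 now gives $\tau_H=\tilde O(D^{\beta_k})$ and $\tau_P=\tilde O(D^{\alpha_k})$. All stationary probabilities are at least $n^{-O(1)}$, so (M1) gives the mixing bounds.

*Lower bounds.* Theorem 4.1 covers HSRW. For PSRW, let $A'$ be the set of $(k-1)$-node CISes containing node 1. The graph $G^{(k-1)}$ has $\Theta(N_k)$ edges. The stars in Lemma A.3(ii) give $\Omega(N_k)$ edges inside $A'$ and $\Omega(N_k)$ outside it. At most $(k-1)a_{k-1}$ edges cross. A stationary step therefore crosses with probability $\tilde O(D^{-\alpha_k})$, and (M2) applies.

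Finally, SRW is the walk underlying PSRW for size $k+1$, and $\alpha_{k+1}=1$. ∎

### A.4 Proof of Theorem 5.1

(a) After $\lceil Lt_{\rm mix}\rceil$ lazy steps, the law of HSRW is within $o(1)$ of uniform. Average over $B=\lceil L\tau_H\rceil$ further steps. For a stationary start, (M3) bounds the sum of the mean squared errors of all classes by $2\tau_H/B=o(1)$. Markov's inequality gives the claim.

(b) The walk starts in $A'$ with probability $\Omega(1)$. Put $q=\lceil D^{\alpha_k-\delta}\rceil$. By the crossing bound in Section A.3, it leaves $A'$ within $qL$ steps with probability $o(1)$.

Every state has $O(D)$ neighbors. A state in $A'$ has a non-cut node other than node 1, which can be exchanged for any unqueried neighbor of node 1. Until the budget is spent, there are at least $d(1)-q=\Omega(D)$ such neighbors. So each step from $A'$ queries a new node with conditional probability $\Omega(1)$.

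Hence, with probability $\Omega(1)$, the budget is spent before the walk leaves $A'$. Every sample then contains a negative edge. The all-positive star is never sampled, although its concentration is $\Omega(1)$ by Lemma A.3(ii). ∎

### A.5 Proof of Theorem 5.2

A node of $V_j$ with $j<g$ has a neighbor in $V_{j+1}$ with probability at least $1-\exp(-c'2^{j(1-\varepsilon)})$, for some constant $c'>0$. The product of these bounds over all $j\ge0$ is positive. Exposing successive layers shows that the seed is connected to a heavy node, and hence to node 1, with probability $\Omega(1)$. Events of probability $o(1)$ therefore still have probability $o(1)$ after the conditioning.

**(a)** We work without the conditioning. Let $W=\sum_vw_v=\Theta(n)$, and generate the graph during the crawl. When $v$ is first queried, create a Poisson number of *stubs* with mean $\lambda w_vW/n$. Give each stub an independent *mark*, equal to $u$ with probability $w_u/W$. Join $v$ to those of its marks that are unqueried nodes. Edges to previously queried nodes have already been determined. By Poisson splitting, this produces the model exactly.

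Define an *ideal crawl* in which every stub leads to a new node, with a new identifier and the weight of its mark, and all edges are positive. Suppose that the seed is not node 1, and that all marks created are distinct and differ from the seed and from node 1. Then the ideal crawl and the real crawls under both signings receive identical answers.

Let the crawler make $q=o(K)$ queries. Choose $T\to\infty$ with $T=o(D^\varepsilon)$ and $q=o(T^\varepsilon)$.

In the ideal crawl, a mark affects no answer until its node is queried. Whatever the strategy, each newly queried node after the seed therefore has a mark with law $w_u/W$, independently of the past. By (1), some such node has weight above $T$ with probability $O(qT^{-\varepsilon})=o(1)$. The seed and the queried nodes of weight at most $T$ create $O(1+qT^{1-\varepsilon})=o(T)$ stubs in expectation. So w.h.p. fewer than $T$ stubs are created in total.

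In order of creation, the marks can be read from one independent sequence. The probability that its first $\lceil T\rceil$ terms contain a repetition, the seed, or node 1 is
$$O\Big(T^2\sum_u\frac{w_u^2}{W^2}+\frac{TD}W\Big)=O(T^2D^{-2\varepsilon}+TD^{-\varepsilon})=o(1).$$

The outputs under the two signings thus agree with probability $1-o(1)$. The all-negative star has concentration zero under one signing and $\Omega(1)$ under the other, by Lemma A.3(ii). A common output has error $\Omega(1)$ for at least one of them, which proves (a).

**(b)** Apply Lemma A.2 with $r$ chosen so that $c_12^r\ge2c_2$. The crawler has three phases.

*Phase 1: find two shell nodes.* Run breadth-first search for the number of queries in (P7). From each node queried, perform $h+1$ greedy rounds. A round queries $M'$ uniformly chosen distinct neighbors of the current node, or all of them if there are fewer. It then moves to the sampled neighbor of largest degree.

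At least one starting node is heavy. For a node of $V_j$ with $g\le j<h$, a fraction $\tilde\Omega(1/K)$ of its neighbors lie in $V_{j+r}$, by (P1) and (P2). For a core node, a fraction $\tilde\Omega(1/K)$ lie in $S$, and their number tends to infinity, by (P1) and (P4). We can therefore choose $M'=\tilde O(K)$ so that, w.h.p., every round from this heavy start samples a node of $V_{j+r}$ until the core is reached, and the first round in the core samples two nodes of $S$.

If a node of $V_{j+r}$ is sampled, the next node has degree at least $c_12^{j+r}\ge c_22^{j+1}$. By (P1), its weight is at least $2^{j+1}$. So the core is reached within $h$ rounds, and two shell nodes are queried.

*Phase 2: find the hubs.* Among queried nodes of degree at least $c_12^h$, take two of smallest degree, $\ell$ and $\ell'$. Their degrees are at most $c_22^{h+1}$, so their weights are $\Theta(2^h)$. Query every node of $Y=\Gamma(\ell)\cap\Gamma(\ell')$. By (P5), $|Y|=\tilde O(1)$. By (P3), $Y$ contains every node of weight at least $DL^{-1/4}$.

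*Phase 3: sample.* Choose $u\in Y$ with probability proportional to $\binom{d(u)}{k-1}$. Query $k-1$ uniformly chosen distinct neighbors of $u$, and record the class of the resulting CIS. Repeat this $\lceil L\rceil$ times and report the sample frequencies.

Let $Z=\sum_{u\in Y}\binom{d(u)}{k-1}$, and let $Z'$ count the induced stars centered in $Y$. Each of these stars is drawn with probability exactly $1/Z$. Lemma A.3(ii) gives $Z-Z'=o(N_k)$.

By Lemma A.3(i), the number of CISes whose node of largest weight lies outside $Y$ is at most
$$O\Big(D^{k-1}\sum_{v>L^{(1+\varepsilon)/4}}v^{-(k-1)/(1+\varepsilon)}\Big)+\tilde O(n)=o(N_k).$$
Together with Lemma A.3(ii), this gives $N_k-Z'=o(N_k)$.

Each draw is therefore within $o(1)$ of uniform on $C^{(k)}$ in total variation. The variances of the sample frequencies sum to at most $1/L$, so all estimates are within $o(1)$ with probability $1-o(1)$. The three phases use $\tilde O(K)$ queries. ∎
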